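\documentclass[conference]{IEEEtran}
\usepackage{amssymb,mathtools,amsthm}
\usepackage{algorithm,algpseudocode}
\newcommand{\ve}[1]{\mathbf{#1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\rk}{rk}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\sloppy
\title{The Exact Feasible Region of\\ Coded Sequential Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Continuing the study of coded sequential computation by Zhu \textit{et al.}~\cite{zhu}, we determine exactly how many matrix-vector products a system with stragglers can deliver in order of priority. The processors may have arbitrary, unequal sizes. A configuration is feasible if and only if a greedy layering procedure accepts it. The converse covers all linear encoders, and all nonlinear encoders when the matrix has at least as many columns as rows. The sufficient condition of \cite{zhu}, stated there to be necessary for linear schemes, is not necessary: with $L$ processors it can overestimate the storage by a factor of order $L$. We also prove that the boundary is stable under approximation. With output noise $\sigma$ and at most $n$ rows per processor, the best error is $\Theta(\sigma)$ inside the region and $\Omega(\sigma^{n/(n+1)})$ outside it. This exponent is sharp, and we find the exact exponent of every minimal infeasible configuration.
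\end{abstract}

\section{Introduction}

An iterative algorithm running on a cluster can spend much of its time waiting for the slowest processors. Lee \textit{et al.}~\cite{lee} shortened this wait for matrix-vector products by using maximum distance separable (MDS) codes. Ferdinand and Draper \cite{anytime} protected the important rows more strongly, so that a rough answer is available early. Zhu \textit{et al.}~\cite{zhu} turned this idea into a precise coding question. There are $L$ processors with room for $n$ rows each, and matrices $\ve A_1,\dots,\ve A_L$ with $k_1,\dots,k_L$ rows. Whichever $i$ processors answer first, their outputs must reveal $\ve A_1\ve z,\dots,\ve A_i\ve z$. For which $(k_1,\dots,k_L)$ is this possible? Their Theorem~1 gives a sufficient condition, which can be written as
\begin{align}
\sum_{i=1}^L\Big(k_i+(L-i)\Big\lceil \frac{k_i}{i}\Big\rceil\Big)\le nL.
\label{eq:old}
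\end{align}
Their Theorem~2 asserts, with a proof sketch, that (\ref{eq:old}) is necessary for linear schemes.

The same recovery requirement is known as priority encoding transmission \cite{pet} and as symmetric multilevel diversity coding \cite{ryh}. When the data can be divided arbitrarily finely, the answer is
\begin{align}
\rho:=\sum_{i=1}^L \frac{k_i}{i}\le n.
\label{eq:fractional}
\end{align}
The rate region for unequal encoders was found by Yeung and Zhang \cite{yz} and made explicit by Guo and Yeung \cite{gy}. Scalar and vector codes for small instances were compared by computer in \cite{lww}. These results do not settle the question above, because each stored row returns one indivisible number and an iterative algorithm supplies one vector at a time. Later work on coded computation uses layers and unequal protection under other models of the processors and tasks \cite{hier,tegin,layered}. Another line of work lowers recovery thresholds by allowing a small error \cite{jeong,kiani}, at a cost in numerical precision \cite{wang}.

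In this paper we answer the question of \cite{zhu}, also for processors of unequal sizes. Theorems \ref{thm:code} and \ref{thm:converse} give the exact feasible region. It can be far from both (\ref{eq:old}) and (\ref{eq:fractional}). The first can ask for $\Omega(L)$ times too much storage, and the second for $\Omega(\log L/\log\log L)$ times too little. Theorems \ref{thm:noise} and \ref{thm:exponent} then show how much precision must be paid to operate outside the region.

For equal processors, our exact code is the familiar stack of Reed--Solomon layers from packet transmission \cite{pet,puri,mohr}, and for unequal processors we shorten the layers. The main contributions are the proof that no scheme does better at any finite size, the extension of that proof to noisy outputs, and a code that attains the resulting bound.

\section{The Layering Method: an Overview}
\label{sec:overview}

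A small case shows what (\ref{eq:old}) misses. Take $L=4$, $n=1$ and $(k_1,\dots,k_4)=(0,1,1,0)$. The left side of (\ref{eq:old}) is $5$ and the right side is $4$. Yet if processor $\ell$ stores the row $\ell\ve A_2+\ve A_3$, any two outputs determine both products. This linear scheme contradicts \cite[Theorem 2]{zhu}. The step that fails in that proof is the reduction to schemes in which each stored row involves only one $\ve A_i$. Here the code protecting $\ve A_2$ has a spare dimension, and $\ve A_3$ occupies it at no cost.

To use this idea in general, let processor $\ell\in[L]:=\{1,\dots,L\}$ have room for $n_\ell\ge1$ rows, and put
\[
n:=\max_\ell n_\ell,\qquad N:=\sum_\ell n_\ell,\qquad h_i:=\sum_{j\le i}k_j .
\]
Stack $\ve A_1,\dots,\ve A_L$ into a matrix $\ve A$ with $K:=h_L\ge1$ rows and $m$ columns. The \textit{level} of row $r$ is
\[
\lambda(r):=\min\{i:h_i\ge r\},
\]
the number of answers after which that row is due. The $t$-th \textit{layer} of the system consists of the $t$-th stored row of every processor that has one. The processors absent from this layer form the set
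\[
U_t:=\{\ell:n_\ell<t\},\qquad u_t:=|U_t|.
\]
Thus $\emptyset=U_0=U_1\subseteq U_2\subseteq\dots\subseteq U_{n+1}=[L]$.

Among any $a$ processors, at least $a-u_t$ take part in layer $t$. An MDS code on that layer can therefore deliver $a-u_t$ rows after $a$ answers. Algorithm \ref{alg} takes $a$ to be the level of the first row not yet placed, and fills the layer with the rows that follow, whatever their levels.

\begin{algorithm}
\caption{Greedy layering}
\label{alg}
\begin{algorithmic}[1]
\State $r_1\gets1$
\For{$t=1,2,\dots$}
\State \textbf{if} $r_t>K$ \textbf{then} stop and accept
\State $a_t\gets\lambda(r_t)$
\State \textbf{if} $a_t\le u_t$ \textbf{then} set $T\gets t$, stop and reject
\State $d_t\gets a_t-u_t$, \quad $r_{t+1}\gets r_t+d_t$
\State assign rows $r_t,\dots,r_{t+1}-1$ to layer $t$
\EndFor
\end{algorithmic}
\end{algorithm}

The algorithm stops by $t=n+1$, and $a_1\le a_2\le\cdots$. If it rejects, then $2\le T\le n+1$.

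\section{Coding for Sequential Multiplication with Unequal Processors}

A \textit{scheme} consists of encoders $\mathcal E_\ell:\mathbb R^{K\times m}\to\mathbb R^{n_\ell\times m}$ and a decoder $\mathcal D_S$ for each nonempty $S\subseteq[L]$. Processor $\ell$ holds $\ve B_\ell=\mathcal E_\ell(\ve A)$ and answers $\ve B_\ell\ve z$. A subscript $S$ means that the blocks indexed by $S$ are stacked, and $\ve P_h$ extracts the first $h$ entries of a vector. Decoders are arbitrary maps and may use $\ve z$.

\begin{property}[Sequential computation \cite{zhu}]
\label{prop}
For all $\ve A$, $\ve z$ and $S$,
\[
\mathcal D_S(\ve B_S\ve z,\ve z)=\ve P_{h_{|S|}}\ve A\ve z .
\]
\end{property}

We call a scheme \textit{admissible} if its encoders are linear or if $m\ge K$. In the second case, which is the regime of the lasso application in \cite{zhu}, nothing at all is assumed about the encoders. A configuration $(k_1,\dots,k_L)$ is \textit{feasible} if an admissible scheme has Property \ref{prop}.

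\subsection{The coding scheme}

Our codes have the form $\ve B_\ell=\ve G_\ell\ve A$. To specify one, it suffices to give the outputs as linear functions of $\ve x:=\ve A\ve z$.

\textbf{Coding scheme:} Put $x_r:=0$ for $r>K$. For each layer $t$ filled by Algorithm \ref{alg}, define
\begin{align}
Z_t(\xi)&:=\prod_{\ell\in U_t}(\xi-\ell),\nonumber\\
p_t(\xi)&:=Z_t(\xi)\sum_{j=0}^{d_t-1}x_{r_t+j}\,\xi^{d_t-1-j}.
\label{eq:layer}
\end{align}
The $t$-th output of processor $\ell\notin U_t$ is $p_t(\ell)$. Unused rows are zero.

\textbf{Example:} Let the sizes be $(1,2,2,3)$ and the configuration be $(0,1,3,1)$. Then $(u_1,u_2,u_3)=(0,1,3)$, and the algorithm accepts with $(a_1,a_2,a_3)=(2,3,4)$. The layers are
\begin{align*}
p_1&=x_1\xi+x_2,\qquad p_2=(\xi-1)(x_3\xi+x_4),\\
p_3&=(\xi-1)(\xi-2)(\xi-3)x_5 .
\end{align*}
If $k_4$ is raised to $2$, the algorithm rejects at $T=4$.

\begin{theorem}[Coding scheme]
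\label{thm:code}
If Algorithm \ref{alg} accepts, then the linear scheme (\ref{eq:layer}) has Property \ref{prop} for every $m$.
\end{theorem}

All proofs are collected in the Appendix.

\subsection{The converse}

A general scheme can mix the layers, treat equal processors differently, and depend nonlinearly on $\ve A$. None of this enlarges the region.

\begin{theorem}[Converse for linear and nonlinear schemes]
\label{thm:converse}
If Algorithm \ref{alg} rejects, then no admissible scheme has Property \ref{prop}. Hence a configuration is feasible if and only if the algorithm accepts it.
\end{theorem}

In the setting of \cite{zhu}, the answer is a single inequality that replaces (\ref{eq:old}).

\begin{corollary}[Equal processors]
\label{cor}
Define $c_1,\dots,c_L$ recursively, and their sum $n^*$, by
\begin{align}
c_i:=\Big\lceil\frac{h_i-\sum_{j<i}jc_j}{i}\Big\rceil,\qquad n^*:=\sum_{i=1}^Lc_i .
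\label{eq:nstar}
\end{align}
If every processor has $n$ rows, the configuration is feasible if and only if $n^*\le n$. Moreover,
\[
\rho\le n^*<\rho+1+\ln L .
\]
\end{corollary}

\begin{remark}
Some restriction such as admissibility is needed. If $m=1$, a processor can store the image of $\ve A$ under an injection $\mathbb R^K\to\mathbb R$. A decoder that knows $\ve z$ then obtains $\ve A\ve z$ from a single answer.
\end{remark}

\begin{remark}
The code needs only $L$ distinct evaluation points, and the rank argument behind Theorem \ref{thm:converse} works over any field. Over a field with at least $L$ elements, Algorithm \ref{alg} therefore also decides whether a linear priority encoding with given integer message and packet lengths exists.
\end{remark}

\section{The Layering Method: Examples and Approximations}

\subsection{Storage}

Every configuration satisfying (\ref{eq:old}) is accepted, since the scheme of \cite{zhu} is linear. The following examples compare the three conditions for equal processors. Entries $k_i$ that are not specified are zero.

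\textit{Example 1 (one new row per answer):} Let $k_1=\dots=k_L=1$. Condition (\ref{eq:old}) reads $n\ge(L+1)/2$. In Algorithm \ref{alg} we have $a_t=r_t=2^{t-1}$, so the true minimum is $n^*=\lfloor\log_2L\rfloor+1$.

\textit{Example 2 (a linear gap):} Let $L=2b$ and $k_b=\dots=k_{2b-1}=1$. Condition (\ref{eq:old}) reads $n\ge(L+6)/8$, whereas $n^*=1$.

\textit{Example 3 (the cost of indivisibility):} Let $b\ge2$, $L=b^b$, and $k_{b^t}=b^{t-1}$ for $t=1,\dots,b$. Then $\rho=1$, so (\ref{eq:fractional}) permits $n=1$. However, $r_t=1+b+\dots+b^{t-1}$ and $a_t=b^t$ for $t\le b$. Thus $n^*=b$, which is $(1+o(1))\ln L/\ln\ln L$.

\subsection{Choices of configuration}

The first lasso experiment in \cite{zhu} has $L=4$, $n=10$, $K=38$ and $m=500$. An accepting run must fill ten layers, with $\sum_t(4-a_t)\le2$. Since $h_i\le\sum_{t:a_t\le i}a_t$, the triple $(h_1,h_2,h_3)$ is entrywise at most $(0,0,6)$ or at most $(0,2,2)$. Both triples are feasible. The first is the one used in that experiment, so it cannot be enlarged even by nonlinear encoding.

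\subsection{Approximate recovery}

An optimization algorithm tolerates small errors, and real processors make them. We therefore ask whether Theorem \ref{thm:converse} is an artifact of exact recovery. Norms are Euclidean for vectors and spectral for matrices.

\begin{property}[Accuracy $\epsilon$ at noise $\sigma$]
\label{prop:noise}
Whenever $\norm{\ve A}\le1$, we have $\norm{\ve B_\ell}\le1$ for every $\ell$, and
\[
\norm{\mathcal D_S(\ve B_S\ve z+\ve w,\ve z)-\ve P_{h_{|S|}}\ve A\ve z}\le\epsilon
\]
for all $S$, all $\norm{\ve z}\le1$ and all $\norm{\ve w}\le\sigma$.
\end{property}

Let $\epsilon^*(\sigma)$ be the infimum of $\epsilon$ over admissible schemes, which may depend on $\sigma>0$. Let $q$ be the number of nonzero $k_i$. Asymptotic notation below refers to $\sigma\to0$, with the sizes and the configuration fixed.

\begin{theorem}[Stability of the boundary]
\label{thm:noise}
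\leavevmode
\begin{enumerate}
\item If Algorithm \ref{alg} accepts, then $\epsilon^*(\sigma)=\Theta(\sigma)$.
\item If it rejects, let $g\le\min\{q,n+1\}$ be the number of distinct values among $a_1,\dots,a_T$. For $\sigma\le N(2N)^{-g}$,
\begin{align}
\epsilon^*(\sigma)\ge\frac1{4\sqrt L}\Big(\frac\sigma N\Big)^{1-1/g}.
\label{eq:noisebound}
\end{align}
\item If $h_{|S|}\le\sum_{\ell\in S}n_\ell$ for every $S$, then $\epsilon^*(\sigma)=O(\sigma^{1/q})$. Otherwise $\epsilon^*(\sigma)=1$.
\end{enumerate}
\end{theorem}

Part 3 scales the less urgent rows by powers of a small number. This device goes back to approximate bilinear algorithms \cite{bini} and was used for coded computation in \cite{jeong,kiani}. It shows that vanishing error is possible well outside the feasible region. Part 2 shows that the noise is then necessarily amplified by a power of $1/\sigma$.

Both exponents in parts 2 and 3 are attained. Call a rejected configuration \textit{critical} if, for every $i$,
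\begin{align}
h_i=\max\big(\{0\}\cup\{r_t:t\le T,\ a_t\le i\}\big).
\label{eq:critical}
\end{align}
For any rejected configuration, the right side of (\ref{eq:critical}) is at most $h_i$, and replacing each $h_i$ by it leaves the run of the algorithm unchanged. So every infeasible configuration whose vector $(h_1,\dots,h_L)$ is entrywise minimal is critical. At the other extreme, call a configuration \textit{saturated} if all processors have $n$ rows and $h_i=ni$ whenever $k_i>0$.

\begin{theorem}[Exact exponents]
\label{thm:exponent}
A critical configuration has $\epsilon^*(\sigma)=\Theta(\sigma^{1-1/q})$. A saturated configuration has $\epsilon^*(\sigma)=\Theta(\sigma^{1/q})$.
\end{theorem}

\textit{Example 4:} Take $n+1$ processors with $n$ rows each, and the configuration $(1,1,2,\dots,n)$. Here $a_t=t$ and $r_t=h_t$, so the configuration is critical with $q=n+1$. The bound $\Omega(\sigma^{n/(n+1)})$, which (\ref{eq:noisebound}) gives for all infeasible configurations, is therefore sharp for every $n$.

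\textit{Example 5:} In the lasso system above, $(0,1,2,35)$ is critical with $q=3$. It cannot be delivered exactly, and its best error is $\Theta(\sigma^{2/3})$.

For $q\le2$, Theorem \ref{thm:noise} determines the exponent of every configuration. For $q\ge3$, we do not determine the exponent of a general infeasible configuration between the two extremes.

\section{Appendix}

\begin{proof}[Proof of Theorem \ref{thm:code}]
Processor $\ell$ takes part only in layers $t\le n_\ell$, so its storage suffices. Let $|S|=i$, and let a row $r\le h_i$ lie in layer $t$. Then
\[
\deg p_t<a_t=\lambda(r_t)\le\lambda(r)\le i.
\]
The user knows $p_t(\ell)$ for each $\ell\in S$, because this value is received if $\ell\notin U_t$ and is zero otherwise. Interpolation gives $p_t$, and division by $Z_t$ gives $x_r$.
\end{proof}

The converses rest on two lemmas. The first extracts a linear code from any admissible scheme.

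\begin{lemma}
\label{lem:linear}
An admissible scheme with Property \ref{prop} yields matrices $\ve G_\ell\in\mathbb R^{n_\ell\times K}$ such that, for all $S$ and $\ve x$,
\begin{align}
\ve G_S\ve x=\ve 0\ \Longrightarrow\ \ve P_{h_{|S|}}\ve x=\ve 0.
\label{eq:kernel}
\end{align}
One with Property \ref{prop:noise} yields matrices of the same sizes with $\norm{\ve G_\ell}\le1$ and
\begin{align}
\norm{\ve x}\le1,\ \norm{\ve G_S\ve x}\le\sigma\ \Longrightarrow\ \norm{\ve P_{h_{|S|}}\ve x}\le\epsilon.
\label{eq:soft}
\end{align}
\end{lemma}

\begin{proof}
For linear encoders, let $\ve e$ be a unit vector in $\mathbb R^m$ and define $\ve G_\ell\ve x:=\mathcal E_\ell(\ve x\ve e^\top)\ve e$. Given $\ve x$, put $\ve A^\pm:=\pm\ve x\ve e^\top$ and $\ve z:=\ve e$.

For arbitrary encoders and $m\ge K$, put $\ve A^\pm:=\pm[\ve I_K\ \ve 0]$. Let $\ve G_\ell$ consist of the first $K$ columns of $\frac12(\mathcal E_\ell(\ve A^+)-\mathcal E_\ell(\ve A^-))$. Given $\ve x$, let $\ve z$ be $\ve x$ padded with zeros.

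In both cases $\ve A^\pm\ve z=\pm\ve x$, and the outputs of $S$ for $\ve A^+$ and $\ve A^-$ differ by $2\ve G_S\ve x$. If they coincide, Property \ref{prop} forces $\ve P_{h_{|S|}}\ve x=\ve 0$.

Under Property \ref{prop:noise}, the definitions give $\norm{\ve G_\ell}\le1$. If $\norm{\ve x}\le1$, then $\ve A^\pm$ and $\ve z$ have norm at most $1$. If also $\norm{\ve G_S\ve x}\le\sigma$, the midpoint of the two outputs is within $\sigma$ of each. Its decoded value is within $\epsilon$ of both $\pm\ve P_{h_{|S|}}\ve x$, which gives (\ref{eq:soft}).
\end{proof}

The second lemma selects a good subset of processors. It takes the place of the averaging over subsets, through Han's inequality \cite{han}, that underlies (\ref{eq:fractional}). This is where integrality enters. Define
\[
N_t(S):=\sum_{\ell\in S}\max\{n_\ell-t,0\},
\]
the number of rows that $S$ stores beyond layer $t$. If $1\le t<T$, $U_t\subseteq S$ and $|S|=a_t$, then exactly $d_t$ members of $S$ take part in layer $t$. For such $S$,
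\begin{align}
N_{t-1}(S)=N_t(S)+d_t .
\label{eq:count}
\end{align}

\begin{lemma}
\label{lem:select}
Let $1\le t<T$, $U_t\subseteq S'$ and $|S'|\ge a_t$. Suppose that at least $N_t(S')+d_t$ of the rows stored in $S'$ are marked. Then some $S$ with $U_t\subseteq S\subseteq S'$ and $|S|=a_t$ stores at least $N_{t-1}(S)$ marked rows.
\end{lemma}

\begin{proof}
Let $e_\ell$ be the number of marked rows of processor $\ell$ minus $\max\{n_\ell-t,0\}$. These are integers, they are nonnegative on $U_t$, and $\sum_{\ell\in S'}e_\ell\ge d_t$. Form $S$ from $U_t$ and the $d_t$ members of $S'\setminus U_t$ with the largest $e_\ell$.

If these $d_t$ members all have $e_\ell\ge1$, then $\sum_{\ell\in S}e_\ell\ge d_t$. If not, every discarded member has $e_\ell\le0$, and the same inequality holds. Thus $S$ stores at least $N_t(S)+d_t$ marked rows, and (\ref{eq:count}) finishes the proof.
\end{proof}

Write $\ve G_S^{(r)}$ for $\ve G_S$ with its first $r$ columns deleted, and $\rk$ for rank.

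\begin{proof}[Proof of Theorem \ref{thm:converse}]
Suppose that the algorithm rejects and that matrices satisfying (\ref{eq:kernel}) exist. For $r\le h_{|S|}$, every vector in $\ker\ve G_S$ vanishes in its first $r$ entries, so $\ve G_S^{(r)}$ and $\ve G_S$ have the same nullity. Hence, for $0\le r\le r'\le h_{|S|}$,
\begin{align}
\rk\ve G_S^{(r)}=\rk\ve G_S^{(r')}+r'-r.
\label{eq:extend}
\end{align}
For $t=T,T-1,\dots,1$ we construct $S_t$ with
\begin{align}
|S_t|=a_t,\quad U_{t-1}\subseteq S_t,\quad \rk\ve G_{S_t}^{(r_t)}\ge N_{t-1}(S_t).
\label{eq:invariant}
\end{align}
Since $u_{T-1}<a_{T-1}\le a_T\le u_T$, there is a set $S_T$ of size $a_T$ with $U_{T-1}\subseteq S_T\subseteq U_T$. It has $N_{T-1}(S_T)=0$, so (\ref{eq:invariant}) holds for $t=T$.

Suppose that $S_{t+1}$ has been found. We have $r_{t+1}\le h_{a_{t+1}}$ and $r_{t+1}-r_t=d_t$, so (\ref{eq:extend}) gives
\[
\rk\ve G_{S_{t+1}}^{(r_t)}\ge N_t(S_{t+1})+d_t .
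\]
Mark a maximal independent set of rows of this matrix. Lemma \ref{lem:select} gives a set $S_t\supseteq U_t$ of size $a_t$ that holds at least $N_{t-1}(S_t)$ of them. This proves (\ref{eq:invariant}).

Finally, $r_1=1\le h_{a_1}$, and one more use of (\ref{eq:extend}) gives $\rk\ve G_{S_1}\ge N_0(S_1)+1$. But $\ve G_{S_1}$ has only $N_0(S_1)$ rows, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Here $u_t=0$ for $t\le n$ and $u_{n+1}=L$. So the algorithm accepts exactly when the run with all $u_t=0$ fills at most $n$ layers. Consider that run. By (\ref{eq:nstar}),
\[
h_i\le\sum_{j\le i}jc_j<h_i+i,
\]
which implies $c_{i+1}\ge0$. Also $c_1=h_1\ge0$. Thus $c_i$ is the least number of further layers, of $i$ rows each, needed to cover the first $h_i$ rows. By induction on $i$, the run has $c_i$ layers with $a_t=i$, and so $n^*$ layers in all.

Next, $\rho=\sum_{r\le K}1/\lambda(r)$. Layer $t$ holds at most $a_t$ rows, all of level at least $a_t$, so it contributes at most $1$ to this sum. Hence $\rho\le n^*$. For $t<n^*$ it holds exactly $a_t$ rows, all of level at most $a_{t+1}$, so it contributes at least
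\[
a_t/a_{t+1}\ge1-\ln(a_{t+1}/a_t).
\]
The last layer contributes a positive amount. Summing gives $\rho>n^*-1-\ln L$.
\end{proof}

In the constructions below, $\norm{\ve x}\le1$ and the entries of $\ve G_\ell$ are bounded uniformly in $\sigma\le1$. Dividing the encoders by a constant enforces $\norm{\ve B_\ell}\le1$ and multiplies the effective noise by that constant. Interpolation at fixed nodes and taking the quotient by $Z_t$ are fixed linear maps, so they too change errors only by constant factors. In the lower bounds we use the matrices of Lemma \ref{lem:linear}, which satisfy $\norm{\ve G_S}\le\sqrt L$.

\begin{proof}[Proof of Theorem \ref{thm:noise}]
\textit{Part 1.} The code (\ref{eq:layer}) has error $O(\sigma)$. Conversely, for $\sigma\le1$, apply (\ref{eq:soft}) with $S=[L]$ to a vector of norm $\sigma/\sqrt L$. This gives $\epsilon\ge\sigma/\sqrt L$.

\textit{Part 2.} Each $a_t$ is the level of a row and $T\le n+1$, so $g\le\min\{q,n+1\}$. Put
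\[
\theta:=(\sigma/N)^{1/g}\le\frac1{2N},\qquad \epsilon:=\frac{\theta^{g-1}}{4\sqrt L}.
\]
It suffices to show that (\ref{eq:soft}) cannot hold with this $\epsilon$. Suppose that it does. Let $\rk_\tau\ve G$ be the number of singular values of $\ve G$ that are at least $\tau$. Equivalently, it is the largest dimension of a subspace on which $\norm{\ve G\ve x}\ge\tau\norm{\ve x}$. We adapt the two steps of the exact proof.

\textit{Restoring columns.} For $0\le r\le r'\le h_{|S|}$ and $\theta^{g-1}\le\tau\le1$, we claim that
\begin{align}
\rk_{N\theta\tau}\ve G_S^{(r)}\ge\rk_\tau\ve G_S^{(r')}+r'-r.
\label{eq:softextend}
\end{align}
Choose a space $F$ of dimension $\rk_\tau\ve G_S^{(r')}$ whose vectors $\ve f$ vanish in the first $r'$ entries and satisfy $\norm{\ve G_S\ve f}\ge\tau\norm{\ve f}$. Consider a unit vector $\ve x=\ve f+\ve v$, with $\ve f\in F$ and $\ve v$ supported on the entries $r+1,\dots,r'$. Put $\beta:=\tau/(4\sqrt L)$, so that $\epsilon\le\beta\le1/4$. If $\norm{\ve v}\le\beta$, then
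\[
\norm{\ve G_S\ve x}\ge\tfrac34\tau-\sqrt L\beta=\tau/2\ge N\theta\tau .
\]
If $\norm{\ve v}>\beta$, then $(\epsilon/\beta)\ve x$ has norm at most $1$, and its first $h_{|S|}$ entries have norm greater than $\epsilon$. By (\ref{eq:soft}), $\norm{\ve G_S\ve x}>\sigma\beta/\epsilon=N\theta\tau$. This proves (\ref{eq:softextend}).

\textit{Marking rows.} Let $\ve G$ have at most $N$ rows, and let $\rk_{N\tau}\ve G\ge p\ge1$. We claim that some $p$ rows form a matrix $\ve G_I$ with
\begin{align}
\norm{\ve v^\top\ve G_I}\ge\tau\norm{\ve v}\quad\text{for all }\ve v\in\mathbb R^p.
\label{eq:mark}
\end{align}
We use the standard maximal-volume argument (see \cite{gtz}). Choose $\ve Q$ with $p$ orthonormal columns such that all $p$ singular values of $\ve M:=\ve G\ve Q$ are at least $N\tau$. Choose $p$ rows $I$ maximizing $|\det\ve M_I|$. By Cramer's rule, $\ve M=\ve C\ve M_I$ with all entries of $\ve C$ in $[-1,1]$, so $\norm{\ve C}\le N$. The smallest singular value of $\ve M_I$ is therefore at least $\tau$. Since $\norm{\ve v^\top\ve G_I}\ge\norm{\ve v^\top\ve M_I}$, (\ref{eq:mark}) follows. Any matrix that contains $p'$ of these rows has $\rk_\tau$ at least $p'$.

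\textit{Induction.} Let $t_1<\dots<t_g=T$ be the last indices of the runs of equal values in $a_1,\dots,a_T$. Put $t_0:=0$, $r_0:=0$ and $d_0:=1$. For $s=g,\dots,1$ we find a set satisfying (\ref{eq:invariant}) at $t=t_s$, with $\rk$ replaced by $\rk_{\theta^{g-s}}$. For $s=g$, take $S_T$ as before.

Let $0\le s<g$, and suppose that $S'$ is the set for $s+1$. Write $t=t_s$ and $t'=t_{s+1}$. For $t<j<t'$ we have $|S'|=a_j$ and $U_j\subseteq S'$. Summing (\ref{eq:count}) over these $j$ gives
\[
N_{t'-1}(S')+r_{t'}-r_t=N_t(S')+d_t .
\]
Hence (\ref{eq:softextend}), with $\tau=\theta^{g-s-1}$, yields
\begin{align}
\rk_{N\theta^{g-s}}\ve G_{S'}^{(r_t)}\ge N_t(S')+d_t .
\label{eq:step}
\end{align}
If $s\ge1$, mark $N_t(S')+d_t$ rows as in (\ref{eq:mark}), with $\tau=\theta^{g-s}$. Lemma \ref{lem:select} then gives the set for $s$. If $s=0$, the right side of (\ref{eq:step}) is $N_0(S')+1$, which exceeds the number of rows. This contradiction proves (\ref{eq:noisebound}).

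\textit{Part 3.} Suppose that $h_{|S|}>\sum_{\ell\in S}n_\ell$ for some $S$. Then $\ker\ve G_S$ contains a unit vector supported on the first $h_{|S|}$ entries, and (\ref{eq:soft}) gives $\epsilon\ge1$. The zero scheme attains $\epsilon=1$.

Otherwise, let $b_1<\dots<b_q$ be the indices $i$ with $k_i>0$, and put $\eta:=\sigma^{1/q}$. Set $\tilde x_r:=\eta^{s-1}x_r$ when $\lambda(r)=b_s$. Evaluate $\sum_r\tilde x_r\xi^{r-1}$ at $N$ fixed distinct points, and give $n_\ell$ of the values to processor $\ell$. A set $S$ with $h_{|S|}=h_{b_s}=:h$ returns at least $h$ values. In each value, the noise and the terms with $r>h$ are $O(\eta^s)$. Interpolation thus gives $\tilde x_1,\dots,\tilde x_h$ with error $O(\eta^s)$, and hence $x_1,\dots,x_h$ with error $O(\eta)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exponent}]
\textit{Critical configurations.} Define $t_1,\dots,t_g$ as above. By (\ref{eq:critical}), we have $g=q$, the nonzero levels are $b_s=a_{t_s}$, and $h_{b_s}=r_{t_s}$. In particular $K=r_T$, so the layers $1,\dots,T-1$ hold every row except the last. The lower bound is (\ref{eq:noisebound}). The upper bound is trivial for $q=1$, so assume $q\ge2$ and put $\eta:=\sigma^{1/q}$.

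We make room for the last row by coupling the layers $t_1,\dots,t_{q-1}$. Define
\[
f_q:=x_K\,\xi^{\,b_q-1-u_{T-1}}Z_{T-1},
\]
which is a polynomial because $u_{T-1}<a_{T-1}\le b_q$. For $s=q-1,\dots,1$, with $t=t_s$, define
\begin{align*}
f_s&:=p_t+\eta Z_t\cdot\big((f_{s+1}/Z_t)\bmod\xi^{d_t-1}\big),\\
\phi_s&:=f_s-\eta f_{s+1}.
\end{align*}
Since $Z_t$ divides $Z_{t'}$ for $t\le t'$, each division is exact, and $Z_{t_s}$ divides both $f_s$ and $\phi_s$. The term added to $p_t$ has degree at most $b_s-2$. So for every $s\le q$ we have $\deg f_s<b_s$, and the coefficient of $\xi^{b_s-1}$ in $f_s$ is $x_{r_{t_s}}$.

For $s<q$, let layer $t_s$ carry $\phi_s$ in place of $p_{t_s}$. Every other layer $t<T$ still carries $p_t$. As $\phi_s$ vanishes on $U_{t_s}$, the user knows each layer polynomial at every $\ell\in S$, up to error $O(\sigma)$. The rows are recovered as follows.
\begin{itemize}
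\item An unchanged layer $t$ is decoded from $a_t$ answers with error $O(\sigma)$.
\item Let $s<q$ and $t=t_s$. Since $\deg\phi_s<b_{s+1}$, any $b_{s+1}$ answers give $\phi_s$ with error $O(\sigma)$. We have $\phi_s/Z_t\equiv p_t/Z_t$ modulo $\xi^{d_t-1}$. This gives $x_{r_t+1},\dots,x_{r_{t+1}-1}$ with error $O(\sigma)$. These rows have level $b_{s+1}$.
\item The coefficient of $\xi^{b_{s+1}-1}$ in $\phi_s$ is $-\eta x_{r_{t_{s+1}}}$. The same answers therefore give row $r_{t_{s+1}}$, which has level $b_{s+1}$, with error $O(\sigma/\eta)$.
\item The only remaining row is $r_{t_1}$, of level $b_1$. The identity
\[
\sum_{s=1}^{q-1}\eta^{s-1}\phi_s=f_1-\eta^{q-1}f_q
\]
gives $f_1(\ell)$ with error $O(\eta^{q-1})$ for every $\ell\in S$. Any $b_1$ answers thus give $f_1$, and with it $x_{r_{t_1}}$, with error $O(\eta^{q-1})$.
\end{itemize}
Since $\sigma/\eta=\eta^{q-1}=\sigma^{1-1/q}$, every row is recovered when it is due, with the claimed error.

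\textit{Saturated configurations.} The upper bound is part 3 of Theorem \ref{thm:noise}. For the lower bound, assume (\ref{eq:soft}) with $0<\epsilon\le1/2$, and again let $b_1<\dots<b_q$ be the nonzero levels. For $|S|=b_s$, write $\ve G_S=[\ve X_S\ \ve Y_S]$, where $\ve X_S$ consists of the first $nb_s$ columns and is square. Let $\mu_s$ be the least singular value occurring among these matrices $\ve X_S$.

Apply (\ref{eq:soft}) to vectors supported on the first $nb_s$ entries, with norm slightly above $\epsilon$. This gives $\mu_s\ge\sigma/\epsilon$, so $\ve R_S:=\ve X_S^{-1}\ve Y_S$ exists. For a unit vector $\ve v$, the vector $(-\ve R_S\ve v,\ve v)$ lies in $\ker\ve G_S$. By (\ref{eq:soft}), $\norm{\ve R_S\ve v}\le\epsilon(1+\norm{\ve R_S\ve v})$, and so $\norm{\ve R_S}\le2\epsilon$.

Let $s<q$. Choose $S$ of size $b_s$ and a unit vector $\ve v$ such that $\ve w^\top:=\ve v^\top\ve X_S$ has norm $\mu_s$. The block of $\ve v$ belonging to some $\ell\in S$ has norm at least $1/\sqrt L$. Form $\tilde S$ by exchanging $\ell$ for a processor outside $S$, and put $\tilde{\ve v}^\top:=\ve w^\top\ve X_{\tilde S}^{-1}$. Then
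\[
\ve v^\top\ve G_S-\tilde{\ve v}^\top\ve G_{\tilde S}=\big[\ve 0\ \ \ve w^\top(\ve R_S-\ve R_{\tilde S})\big]
\]
has norm at most $4\epsilon\mu_s$. It is a combination of the rows of $b_s+1\le b_{s+1}$ processors. Its coefficient vector has norm at least $1/\sqrt L$, because $\ell\notin\tilde S$. Therefore $\mu_{s+1}\le4\sqrt L\,\epsilon\mu_s$. Together with $\mu_1\le\sqrt L$, this gives
\[
\sigma/\epsilon\le\mu_q\le\sqrt L\,(4\sqrt L\,\epsilon)^{q-1},
\]
and hence $\epsilon\ge\sigma^{1/q}/(4\sqrt L)$.
\end{proof}

\begin{thebibliography}{19}

\bibitem{zhu}
J.~Zhu, Y.~Pu, V.~Gupta, C.~Tomlin, and K.~Ramchandran, ``A sequential approximation framework for coded distributed optimization,'' arXiv:1710.09001, 2017.

\bibitem{lee}
K.~Lee, M.~Lam, R.~Pedarsani, D.~Papailiopoulos, and K.~Ramchandran, ``Speeding up distributed machine learning using codes,'' arXiv:1512.02673, 2015.

\bibitem{anytime}
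N.~S. Ferdinand and S.~C. Draper, ``Anytime coding for distributed computation,'' in \emph{Proc. 54th Allerton Conf.}, 2016, pp. 954--960.

\bibitem{pet}
A.~Albanese, J.~Bl\"omer, J.~Edmonds, M.~Luby, and M.~Sudan, ``Priority encoding transmission,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, no.~6, 1996.

\bibitem{ryh}
J.~R. Roche, R.~W. Yeung, and K.~P. Hau, ``Symmetrical multilevel diversity coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~43, no.~3, 1997.

\bibitem{yz}
R.~W. Yeung and Z.~Zhang, ``On symmetrical multilevel diversity coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~45, no.~2, 1999.

\bibitem{gy}
T.~Guo and R.~W. Yeung, ``The explicit coding rate region of symmetric multilevel diversity coding,'' arXiv:1801.02376, 2018.

\bibitem{lww}
C.~Li, S.~Weber, and J.~M. Walsh, ``Multilevel diversity coding systems: Rate regions, codes, computation, \& forbidden minors,'' arXiv:1407.5659, 2014.

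\bibitem{hier}
N.~Ferdinand and S.~C. Draper, ``Hierarchical coded computation,'' arXiv:1806.10250, 2018.

\bibitem{tegin}
B.~Tegin, E.~E. Hernandez, S.~Rini, and T.~M. Duman, ``Straggler mitigation through unequal error protection for distributed approximate matrix multiplication,'' arXiv:2103.02928, 2021.

\bibitem{layered}
H.~Esfahanizadeh, A.~Cohen, M.~M\'edard, and S.~Shamai, ``Distributed computations with layered resolution,'' arXiv:2208.01437, 2022.

\bibitem{jeong}
H.~Jeong, A.~Devulapalli, V.~R. Cadambe, and F.~Calmon, ``$\epsilon$-approximate coded matrix multiplication is nearly twice as efficient as exact multiplication,'' arXiv:2105.01973, 2021.

\bibitem{kiani}
S.~Kiani and S.~C. Draper, ``Successive approximation coding for distributed matrix multiplication,'' arXiv:2201.03486, 2022.

\bibitem{wang}
J.~Wang, Z.~Jia, and S.~A. Jafar, ``Price of precision in coded distributed matrix multiplication: A dimensional analysis,'' arXiv:2105.07567, 2021.

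\bibitem{puri}
R.~Puri and K.~Ramchandran, ``Multiple description source coding using forward error correction codes,'' in \emph{Proc. 33rd Asilomar Conf.}, 1999, pp. 342--346.

\bibitem{mohr}
A.~E. Mohr, E.~A. Riskin, and R.~E. Ladner, ``Unequal loss protection: Graceful degradation of image quality over packet erasure channels through forward error correction,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~18, no.~6, 2000.

\bibitem{bini}
D.~Bini, ``Relations between exact and approximate bilinear algorithms. Applications,'' \emph{Calcolo}, vol.~17, 1980.

\bibitem{han}
T.~S. Han, ``Nonnegative entropy measures of multivariate symmetric correlations,'' \emph{Information and Control}, vol.~36, no.~2, 1978.

\bibitem{gtz}
S.~A. Goreinov, E.~E. Tyrtyshnikov, and N.~L. Zamarashkin, ``A theory of pseudoskeleton approximations,'' \emph{Linear Algebra Appl.}, vol.~261, 1997.

\end{thebibliography}
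\end{document}
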